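# Dual Subgradient Methods Using Order-of-Magnitude Queue Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the dual subgradient method and max-weight scheduling when each queue is known only to within a factor κ. The factor is known but can be arbitrarily large, and the errors may be adversarial and differ between nodes. The setting is a linear problem over polytopes, with Slater slack υ and bounded zero-mean noise. We show that raising the estimates to a power of order 1/log κ gives expected backlog O(1/α + 1/υ) with step size α and, for fixed υ, an asymptotic optimality gap O(α). The constants grow as a fixed, non-explicit power of κ. In single-hop scheduling with one bottleneck facet, the mean workload attains the optimal heavy-traffic constant for every κ. For memoryless rules that do not know the arrival rates, a power of κ is unavoidable in general, and a circular rate region forces a backlog superpolynomial in 1/υ. The upper bounds follow from one theorem: a single relative tolerance on the multipliers suffices for all loads and all concave weight functions.**

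***Index Terms*—subgradient methods, approximate multipliers, max-weight scheduling, quantised feedback, heavy traffic.**

## I. Introduction

This paper asks how much a dual method needs to know about its own queues. Valls and Leith [1] showed that the subgradient method with step size α keeps its guarantees when the multipliers have errors of order α. Multipliers are α-scaled queues, so this requires every queue to be known to within a bounded number of packets. The relative precision required therefore grows as the step size shrinks and the queues lengthen.

In practice a node may know only the order of magnitude of a remote queue. Such errors are as large as the queue itself and need not average out. They can make max-weight scheduling [2] unstable, as Example 1 shows with two queues and a factor of two.

We prove that for linear problems over polytopes the order of magnitude is nevertheless enough. If each estimate $\hat Q$ is correct to within a factor $\kappa$, it suffices to use the multipliers $(\alpha\hat Q)^\beta$ with $\beta$ of order $1/\log\kappa$. The exponent depends on neither the load nor the step size. We obtain the usual trade-off between cost and backlog, up to a fixed power of $\kappa$ (Theorem 2). In single-hop scheduling with one bottleneck, even the leading heavy-traffic constant is preserved (Theorem 3). For memoryless rules, neither the power of $\kappa$ nor the polytope assumption can simply be dropped (Theorem 4).

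A small power turns a large error in a queue into a small relative error in a multiplier. This helps only if the tolerated relative error stays bounded away from zero, both as the load approaches capacity and as the power decreases. Theorem 1 establishes this uniformity for all concave weight functions at once. Its proof constructs potentials whose gradients are multipliers for which the nodes' decisions are *exactly* optimal.

### A. Related Work

Bounded errors in subgradient methods are treated in [1], [3] and [4]. Eryilmaz, Srikant and Perkins [5] allow general weight functions, with errors that become negligible relative to the weights. Neely [6] and Lim, Jung and Andrews [7] allow a loss proportional to the backlog, which must be small compared with the spare capacity. Applied to our problem, that argument needs $\beta$ of order $\upsilon/\log\kappa$ and gives a backlog bound exponential in $1/\upsilon$.

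With exact information, power weights are analysed by Shah, Tsitsiklis and Zhong [8]. For $\beta<1$ their drift estimate takes effect at backlogs of order $\upsilon^{-1/\beta}$. Heavy-traffic workload optimality with exact information is due to Stolyar [9]. We use the moment identity of Eryilmaz and Srikant [10] and an exponential drift argument in the manner of Hajek [11].

For *linear* weights, robustness of polyhedral dynamics to small perturbations is an established theme. See the convex sets of Dupuis and Ishii [12], the max-weight sensitivity bound of Sharifnassab, Tsitsiklis and Golestani [13], and the invariant polyhedra of Harks [14]. The linear case of Theorem 1 is close to this work and is not our main contribution. It cannot handle large factors.

The closest technical antecedent is the affine approximation lemma in OpenAI's proof of persistence for reaction networks [15, Sec. 2]; see also [16] and [17]. We take from [15] the idea of a discontinuous, slope-dependent tolerance and its use to fix signs. An induction on dimension with a sweep over the largest coordinate also appears there. That lemma concerns a logarithmic coordinate map at large scale. Our Lemma 1 supplies one finite set of slopes for every concave coordinate map, and we prove it in full.

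### B. Notation

We write $x^{(j)}$ for the $j$'th element of $x$, $\|x\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. The comparison $\preceq$, the positive part $[\cdot]^+$ and scalar functions act on vectors element by element. A superscript $[i]$ refers to node $i$.

## II. Preliminaries

### A. Problem Setup

Let $C=C_1\times\dots\times C_n$ be a product of polytopes, one for each node. Problem $P$ is

$$
\begin{aligned}
\underset{z\in C}{\text{minimise}}\quad & f(z):=\sum_{i=1}^n f_i(z^{[i]})\\
\text{subject to}\quad & g(z):=b+\sum_{i=1}^n A_iz^{[i]}\preceq 0,
\end{aligned}
$$

where the $f_i$ are linear and $b\in\mathbb R^m$. A finite action set is represented by its convex hull, since the updates below can always select a vertex.

**Assumption 1** (Slater condition). *There are $\bar z\in C$ and $\upsilon\in(0,1]$ with $g(\bar z)\preceq-\upsilon\mathbf 1$.*

### B. Lagrangian & Dual Function

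Let $L(z,\lambda):=f(z)+\lambda^Tg(z)$ and $q(\lambda):=\min_{z\in C}L(z,\lambda)$. The optimal value of $P$ is $f^\star=\max_{\lambda\succeq0}q(\lambda)$. The part of the Lagrangian controlled by node $i$ is $L_i(z,\lambda):=f_i(z)+\lambda^TA_iz$, $z\in C_i$.

### C. Weighted Subgradient Method

A *weight function* is a concave increasing bijection $\phi:\mathbb R_+\to\mathbb R_+$. It satisfies

$$
\phi(sx)\le s\phi(x)\ \ (s\ge1),\qquad |\phi(x)-\phi(y)|\le\phi(|x-y|). \tag{1}
$$

Starting from $Q_1=0$, consider the updates

$$
z_k^{[i]}\in\arg\min_{z\in C_i}L_i(z,\mu_k^{[i]}),\qquad Q_{k+1}=[Q_k+g(z_k)+\xi_k]^+ . \tag{2}
$$

Here $\mu_k^{[i]}$ is node $i$'s approximation of the multiplier $\lambda_k:=\phi(Q_k)$, and $\xi_k$ is noise. With $\phi(x)=\alpha x$ and $\xi_k=0$ this is the method of [1]. The running average is $z_k^\diamond:=\frac1k\sum_{l=1}^kz_l$.

**Assumption 2** (Bounded increments). *We have $\|g(z)\|\le\bar g$ on $C$, $\|\xi_k\|\le\bar g$ and $\mathbb E[\xi_k\mid\mathcal F_k]=0$, where the history $\mathcal F_k$ includes $Q_k$, $z_k$ and all $\mu_k^{[i]}$.*

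Both assumptions hold throughout. A constant is *structural* if it depends only on the $C_i$, $f_i$, $A_i$ and $\bar g$. In particular, it does not depend on $b$, $\upsilon$ or $\phi$.

## III. Subgradient Method With Order-of-Magnitude Estimates

A *model* is a finite non-empty list of affine functions, called pieces. In formulas it stands for their pointwise maximum. A piece is *active* at $x$ if it attains the maximum there. Given a positive function $\rho$, a model is *$\eta$-accurate for $\phi$ at $x$* if the slope $w$ of every active piece satisfies

$$
\|w-\phi(x)\|\le\rho(w)-\eta .
$$

We call $\rho$ the tolerance and $\eta$ the margin. Let $\mathcal C_T$ be the set of continuous, concave, non-decreasing functions $\phi:\mathbb R_+\to[0,T]$ with $\phi(0)=0$.

**Lemma 1** (Universal slopes). *Let $\rho:[0,T]^m\to(0,\infty)$ be any function. There are a finite set $W\subset[0,T]^m$ and $\eta>0$ such that every $\phi\in\mathcal C_T$ has a model, with slopes in $W$, that is $\eta$-accurate on $\mathbb R^m_+$.*

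*Proof:* See Appendix A. ■

Only the offsets of the pieces depend on $\phi$. Since $\rho$ need not be continuous, we can use it to turn every near tie between actions into an exact tie.

**Lemma 2** (Potential). *Let $\mathcal H$ be a finite set of affine functions on $\mathbb R^m$, and let $T,\gamma>0$. There are $\eta\in(0,1)$ and $\Lambda<\infty$ such that every weight function $\phi$ has a smooth $V:\mathbb R^m\to\mathbb R_+$ with the following properties.*

1. *$V(0)=0$, $V(x)=V([x]^+)$ and $\nabla V\in[0,T]^m$. The second derivatives of $V$ are bounded by $\Lambda/\phi^{-1}(\eta)$.*
2. *If $x\succeq0$ and $\|\phi(x)\|\le T$, then $\|\nabla V(x)-\phi(x)\|\le\gamma$ and, for all $h\in\mathcal H$,*

$$
h(\phi(x))\le\eta\ \Longrightarrow\ h(\nabla V(x))\le0 .
$$

*Proof:* See Appendix B. ■

When $\mathcal H$ consists of the comparisons between actions, an action that is optimal for any multiplier near $\phi(x)$ is exactly optimal for $\nabla V(x)$. The errors then use up none of the Slater slack.

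**Theorem 1** (Uniform tolerance). *There are structural constants $\epsilon_0\in(0,1]$ and $K\ge2$ with the following property. Let $\phi$ be any weight function, and suppose that for all $i$ and $k$*

$$
\|\mu_k^{[i]}-\lambda_k\|\le\epsilon_0\max\{1,\|\lambda_k\|\}. \tag{3}
$$

*Put $\bar Q:=\phi^{-1}(K\max\{1,\phi(1/\upsilon)\})$ and $r:=\phi^{-1}(1/K)$. Then for all $k$,*

$$
\mathbb E\|Q_k\|\le\bar Q,\qquad \mathbb E\,g(z_k^\diamond)\preceq\frac{\bar Q}{k}\mathbf 1,
$$

$$
-\frac{K\bar Q}{k}\le\mathbb Ef(z_k^\diamond)-f^\star\le\frac Kr+Ke^{-\upsilon r}.
$$

*Proof:* See Appendix C. ■

Because $\epsilon_0$ is fixed before $\phi$, we may now choose $\phi$ to suit the quality of the information. This gives the main result.

**Theorem 2** (Arbitrary factors). *There is a structural constant $M$ with the following property. Let $\kappa\ge2$, $\alpha>0$ and $0\le d\le\kappa^{-M}/\alpha$. Suppose the nodes hold non-negative estimates satisfying*

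$$
\kappa^{-1}Q_k-d\mathbf 1\preceq\hat Q_k^{[i]}\preceq\kappa Q_k+d\mathbf 1, \tag{4}
$$

*and use*

$$
\mu_k^{[i]}=(\alpha\hat Q_k^{[i]})^\beta,\qquad \beta:=\frac{\log(1+\epsilon_0/2)}{\log\kappa}. \tag{5}
$$

*Put $B:=\kappa^M\max\{1/\alpha,1/\upsilon\}$. Then for all $k$ we have $\mathbb E\|Q_k\|\le B$, $\mathbb E\,g(z_k^\diamond)\preceq(B/k)\mathbf 1$ and*

$$
-\frac Bk\le\mathbb Ef(z_k^\diamond)-f^\star\le\kappa^M\alpha+K\exp\Big(-\frac{\upsilon}{\kappa^M\alpha}\Big).
$$

*Proof:* Take $\phi(x)=(\alpha x)^\beta$, noting that $\beta<1$. Define $M$ by $(1+\epsilon_0/2)^M=\max\{K^2,2/\epsilon_0\}$. Then $(\alpha d)^\beta\le\epsilon_0/2$ and $K^{1+1/\beta}\le\kappa^M$. By (1) and (4),

$$
\kappa^{-\beta}\lambda_k-\tfrac{\epsilon_0}2\mathbf 1\preceq\mu_k^{[i]}\preceq\kappa^\beta\lambda_k+\tfrac{\epsilon_0}2\mathbf 1 .
$$

Since $\kappa^\beta=1+\epsilon_0/2$, condition (3) holds. Apply Theorem 1, in which now $\bar Q=K^{1/\beta}\max\{1/\alpha,1/\upsilon\}$ and $r=K^{-1/\beta}/\alpha$. ■

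For a fixed problem, fixed $\kappa$ and $\alpha\le1$, the error is $O(\alpha+1/(\alpha k))$. This is the order obtained in [1] when queues are known to within a bounded number of packets.

## IV. Unsynchronised Updates

Condition (4) leaves room for coarse reports and long delays together. Take $\kappa=2$ and $d=2^{-M}/\alpha$, with $\alpha$ small enough that $d\ge16\bar g$.

Each queue $Q$ keeps a reference value $\tilde Q$, initially zero. Whenever $Q+d/2$ reaches twice or half the value of $\tilde Q+d/2$, the latter is doubled or halved accordingly. The queue announces the change with one bit, and each node uses its own delayed copy of $\tilde Q$ as its estimate.

**Corollary 1** (Doubling reports). *Suppose every copy used in (5) is at most $d/(8\bar g)$ slots old. Then the bounds of Theorem 2 hold, and successive reports of a queue are at least $d/(16\bar g)$ slots apart.*

*Proof:* A queue moves by at most $2\bar g\le d/8$ per slot. Thus $|Q-\tilde Q|\le d/8$ just after a report, whereas the next report requires $|Q-\tilde Q|\ge d/4$. This gives the spacing. At all times $Q/2-d/4\le\tilde Q\le2Q+d/2$. During the delay $Q$ moves by at most $d/4$, so (4) holds. ■

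Hence $O(\alpha)$ reports per slot, delayed by order $1/\alpha$ slots, suffice for a gap of $O(\alpha)$. For delays this long, the error bound of [1, Corollary 1] does not vanish with $\alpha$.

## V. Max-Weight With Order-of-Magnitude Estimates

Now let $f=0$. The decisions made by (5) no longer depend on $\alpha$, so we may take $1/\alpha=\max\{\kappa^Md,1\}$ in the analysis. For every $d\ge0$ we obtain

$$
\sup_k\mathbb E\|Q_k\|\le\kappa^M\max\{\kappa^Md,\,1/\upsilon\}. \tag{6}
$$

If $\kappa$ is unknown, we can use the weights $\log(1+\hat Q)$ instead. Suppose $1+\hat Q$ is within a factor $\kappa$ of $1+Q$. Theorem 1 with $\phi(x)=\epsilon_0\log(1+x)/\log\kappa$ then bounds the expected backlog by $\max\{\kappa^{K/\epsilon_0},(1+1/\upsilon)^K\}$.

In the rest of this section we consider *single-hop scheduling*. That is, $n=1$, $g(z)=b-z$, and $C\subset\mathbb R^m_+$ is full-dimensional and contains $z'$ whenever $0\preceq z'\preceq z\in C$.

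### A. Two-Queue Example

**Example 1.** Let $C$ have vertices $(0,0)$, $(1,0)$, $(0,1)$ and $(\frac23,\frac23)$, and let $b=(0.6,0.6)$ and $\xi_k=0$. Suppose the longer queue is overestimated by a factor $\kappa$ and the other is underestimated by the same factor.

With weights $\hat Q^\beta$ and $\kappa^{2\beta}>2$, the scheduler selects $(1,0)$ or $(0,1)$ whenever $Q_k\ne0$. It serves at most one packet per slot while $1.2$ arrive. Ordinary max-weight is therefore unstable at $\kappa=2$, and the order $1/\log\kappa$ in (5) cannot be increased.

### B. Heavy Traffic

Let $b^\star$ lie in the relative interior of a facet $C\cap\{\nu^Tz=1\}$, where $\nu\succeq0$ and $\nu^Tz\le1$ on $C$. Let $b=(1-\delta)b^\star$, and suppose $\mathbb E[(\nu^T\xi_k)^2\mid\mathcal F_k]=\sigma^2$. All elements of $b^\star$ are positive, so Assumption 1 holds.

**Theorem 3** (Optimal workload). *In this setting, fix $\kappa$, $\alpha$, $d$ and $\bar g$ as in Theorem 2, and assume (4) and (5). As $\delta\to0$,*

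$$
\limsup_{k\to\infty}\frac1k\sum_{l=1}^k\mathbb E\,\nu^TQ_l\le\frac{\sigma^2}{2\delta}+O\Big(\log\frac1\delta\Big).
$$

*Under any scheduling rule, even one with exact information, the corresponding lower limit is at least $\sigma^2/(2\delta)-O(1)$.*

*Proof:* See Appendix D. ■

The factor $\kappa$ enters only through the logarithmic term.

### C. Lower Bounds

Let $m=2$. Round each queue down to the nearest element of $\{0,1,\kappa,\kappa^2,\dots\}$, so that (4) holds with $d=1$.

A *memoryless rule* draws $z_k\in C$ from a distribution determined by $\hat Q_k$. It may be tuned to $C$, $\kappa$ and $\upsilon$, but not to $b$. Let $B^*$ be the supremum of $\mathbb E\|Q_k\|$ under the rule, taken over $k$ and over i.i.d. arrivals $b+\xi_k\in[0,2]^2$ that satisfy Assumption 1.

**Theorem 4.** *The following hold for every $\kappa\ge2$ and every memoryless rule.*

1. *For each $M'>0$ there are a polygon $C$ and $c>0$, depending only on $M'$, such that $B^*\ge c\,\kappa^{M'}/\upsilon$ whenever $\upsilon\le c$.*
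2. *If $C$ is replaced by the quarter disc $\{z\succeq0:\|z\|_2\le1\}$, there is an absolute $c>0$ such that $B^*\ge\kappa^{c\upsilon^{-1/4}}$ whenever $\upsilon\le c$.*

*Proof:* See Appendix E. ■

Rule (5) is memoryless, and (6) bounds its backlog by $\kappa^{2M}/\upsilon$. Within this class, (6) therefore has the right form, and its exponent must depend on the action set.

## VI. Conclusions

For linear problems over polytopes, knowing the queues to within any fixed factor preserves the order of the cost and backlog guarantees, provided the multipliers are a suitably small power of the estimates. The reason is that one tolerance serves all concave weight functions.

Our constants $\epsilon_0$ and $M$ come from compactness and are not explicit. The proof also uses the same weight function at every queue. Explicit constants and queue-dependent weight functions are left open.

## Appendix

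### A. Proof of Lemma 1

We use induction on $m$, for all $T$ and $\rho$. For $m=0$ a constant piece suffices, the empty vector having norm zero. Replacing $\rho$ by its minimum over permutations of the coordinates, we may assume it is symmetric.

Accuracy is preserved by adding a constant to a model, and by rescaling $(V,\phi)$ to $(\omega V(\cdot/\omega),\phi(\cdot/\omega))$. A piece that is active in a maximum of models is active in its own model.

**Step 1: a model away from the origin.** Let $1\le l\le m$ and $s>0$, and let $\rho'$ be a symmetric tolerance on $[0,s]^l$. We claim that there are $\theta\in(0,s)$ and a finite slope set in $[0,s]^l$ with the following property. If $\phi\in\mathcal C_s$ and $\phi(\omega)\ge s-\theta$, then some model $U$ with these slopes is $\theta$-accurate wherever $\|x\|\ge\omega$, and

$$
-ls\omega\le U(x)-s\mathbf 1^Tx\le0\qquad\text{on }\mathbb R^l_+ . \tag{7}
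$$

Apply the induction hypothesis in dimension $l-1$ to the tolerance

$$
v\mapsto\min\big(\{\rho'(s,v)\}\cup\{s-v^{(j)}:v^{(j)}<s\}\big).
$$

Call the margin $2\theta$, reduced if necessary so that $\theta<s$, and call the model $U'$. Adding all permutations of its pieces makes $U'$ symmetric and keeps it accurate. Normalise it so that $U'(0)=0$.

If $y^{(j)}\ge\omega$, every slope $v$ active at $y$ has $v^{(j)}=s$. Otherwise accuracy would give $\phi(y^{(j)})\le s-2\theta$. Hence $G(y):=U'(y)-s\mathbf 1^Ty$ is symmetric, non-increasing in each coordinate, and constant in $y^{(j)}$ beyond $\omega$. It follows that $-ls\omega\le G\le0$.

Let $x^{(-j)}$ be $x$ with coordinate $j$ deleted, and set

$$
U(x):=s\mathbf 1^Tx+\max_jG(x^{(-j)}).
$$

Then (7) holds. Consider a piece with slope $w$, coming from index $j$, that is active at a point with $\|x\|\ge\omega$. Accuracy of $U'$ bounds the error in the coordinates other than $j$ by $\rho'(w)-2\theta$. In particular $\rho'(w)\ge2\theta$.

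If $x^{(j)}\ge\omega$, the remaining error is at most $\theta\le\rho'(w)-\theta$. Otherwise $x^{(i)}\ge\omega$ for some $i\ne j$, and so $w^{(i)}=s$. Form $y$ from $x^{(-j)}$ by replacing $x^{(i)}$ with $x^{(j)}$. The corresponding piece of $G$ does not depend on that entry, so its value at $y$ is

$$
G(x^{(-j)})\ge G(x^{(-i)})=G(y).
$$

It is therefore active at $y$, which gives $|s-\phi(x^{(j)})|\le\rho'(w)-2\theta$. This proves the claim.

**Step 2: nearly linear models.** Suppose in addition that the lemma holds for $(l,s,\rho')$. Let $V'$ be the resulting model for $\phi$, with $V'(0)=0$, so that $0\le V'\le s\mathbf 1^Tx$. Put $Z:=\max\{V'+2ls\omega,\,U\}$.

By (7), no piece of $U$ is active in $Z$ when $\|x\|<\omega$. Thus $Z$ is accurate on all of $\mathbb R^l_+$, with a slope set and margin independent of $\phi$ and $\omega$. Moreover,

$$
|Z(x)-s\mathbf 1^Tx|\le2ls\omega. \tag{8}
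$$

**Step 3: reduction to a local statement.** Call $t\in[0,T]$ *good* if the lemma holds in dimension $m$ for $\mathcal C_t$ and the restriction of $\rho$ to $[0,t]^m$. Zero is good. If $t$ is good with margin $\eta$, then so is every level in $[t,t+\eta/2]\cap[0,T]$, by using the model for $\min\{\phi,t\}$.

Suppose that $T$ is not good. Then there is a least level $t>0$ that is not good. Take $\theta$ from Step 1 for $(m,t,\rho)$. Functions bounded by $t-\theta$ are covered by minimality of $t$. Every other $\phi\in\mathcal C_t$ can be rescaled so that $\phi(1)=t-\theta$.

The concave non-decreasing functions $\psi:(0,\infty)\to[0,t]$ with $\psi(1)=t-\theta$ form a compact metrisable space under locally uniform convergence. For each such $\psi$ we will find one finite slope set and one margin that serve all rescaled $\phi$ near $\psi$. A finite subcover then shows that $t$ is good, which is a contradiction.

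**Step 4: a model on a cube.** Fix $\psi$ and extend it by continuity to $[0,\infty]$. Put $s:=\psi(0)<t$, which may be positive, and $\Psi(x):=\int_0^x\psi$.

The function $tx-\Psi(x)$ is non-negative and non-decreasing. If it is unbounded, choose a finite $R>1$ with

$$
tR-\Psi(R)>3mt+1. \tag{9}
$$

Otherwise put $R=\infty$, and note that $\psi(\infty)=t$. In both cases, as $\phi\to\psi$,

$$
\max\{\phi,s\}\to\psi\quad\text{uniformly on }[0,R], \tag{10}
$$

because these monotone functions converge pointwise to a continuous function on a compact interval.

For $y\in[0,R]$ let $\Psi_y$ be the tangent to $\Psi$ at $y$, or its asymptote if $y=\infty$. Put $D_y:=\Psi-\Psi_y\ge0$. For every $\gamma>0$ there is $\zeta\in(0,\frac13]$ such that

$$
D_y(x)\le3\zeta\ \Longrightarrow\ |\psi(x)-\psi(y)|\le\gamma. \tag{11}
$$

Indeed, $\psi$ varies by at most $\gamma/2$ on intervals of some length $\omega$. If $|\psi(x)-\psi(y)|>\gamma$, moving $x$ a distance $\omega$ towards $y$ lowers $D_y$ by at least $\omega\gamma/2$.

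Now let $y\in[0,R]^m$ and $J:=\{j:\psi(y^{(j)})=s\}$. Freezing each argument $j\notin J$ of $\rho$ at $\psi(y^{(j)})$ gives a symmetric tolerance on $[0,s]^J$. The lemma holds for this tolerance, by induction if $|J|<m$ and because $s<t$ if $|J|=m$.

For $\phi$ near $\psi$, Step 2 gives a model $Z_y$ for $\min\{\phi,s\}$ in the variables $x^J$. Its slope set and its margin $\eta_y$ do not depend on $\phi$. If $s=0$ or $J=\emptyset$, take instead $Z_y=0$ and $\eta_y=\rho(\psi(y))$.

For each fixed $\omega>0$ we have $\phi(\omega)\to\psi(\omega)\ge s$. We may therefore let $\omega\to0$ in (8) as $\phi\to\psi$. Since $\Psi_{y^{(j)}}(x)=sx$ for $j\in J$, we get, uniformly on $\mathbb R^m_+$,

$$
P_y(x):=Z_y(x^J)+\sum_{j\notin J}\Psi_{y^{(j)}}(x^{(j)})=F(x)-D(y,x)+o(1), \tag{12}
$$

where $F(x):=\sum_j\Psi(x^{(j)})$ and $D(y,x):=\sum_jD_{y^{(j)}}(x^{(j)})$.

Choose $0<\gamma_y\le\eta_y/4$ with $2\gamma_y<\psi(y^{(j)})-s$ for all $j\notin J$, and take the corresponding $\zeta_y$ from (11). The inequality $D(y,x)<\zeta_y$ holds at all finite $x$ in a neighbourhood of $y$. By compactness, there is a finite set $Y$ such that every finite $x\in[0,R]^m$ satisfies it for some $y\in Y$. Define

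$$
V_{\rm in}:=\max_{y\in Y}\,(P_y+2\zeta_y).
$$

Take $\phi$ so close to $\psi$ that the errors in (12) are at most $\min_Y\zeta_y$ and the error in (10) is at most $\min_Y\gamma_y$. Then $V_{\rm in}\le F+1$ everywhere, and $V_{\rm in}\ge F$ on $[0,R]^m$.

Suppose a piece of $P_y+2\zeta_y$ is active in $V_{\rm in}$ at $x\in[0,R]^m$. Then $D(y,x)\le3\zeta_y$, so (10) and (11) give

$$
\big|\max\{\phi(x^{(j)}),s\}-\psi(y^{(j)})\big|\le2\gamma_y\qquad\text{for all }j.
$$

For $j\notin J$ this forces $\phi(x^{(j)})>s$, so the slope error in that coordinate is at most $\eta_y/2$. For $j\in J$ it says that $\phi(x^{(j)})$ exceeds $\min\{\phi(x^{(j)}),s\}$ by at most $\eta_y/2$. Since $Z_y$ is $\eta_y$-accurate, $V_{\rm in}$ is accurate on $[0,R]^m$ with margin $\min_Y\eta_y/2$.

**Step 5: joining the models.** If $R=\infty$ we are done. Otherwise take $U$ from Step 1 for $(m,t,\rho)$ with $\omega=1$, and put $V:=\max\{V_{\rm in}+2mt,\,U\}$.

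If $\|x\|<1$, then $U\le mt<V_{\rm in}+2mt$. If $\|x\|>R$, then (7) and (9) give

$$
U-V_{\rm in}-2mt\ge tR-\Psi(R)-3mt-1>0.
$$

Each model therefore contributes active pieces only where it is accurate. This proves the local statement of Step 3. ■

### B. Proof of Lemma 2

Add the coordinate functions to $\mathcal H$, and let $\ell\ge1$ be a common Lipschitz constant. Apply Lemma 1 to

$$
\rho(w):=\min\big(\{\gamma\}\cup\{h(w)/\ell:h\in\mathcal H,\ h(w)>0\}\big).
$$

Write the margin as $3\eta$, with $\eta<1$. Let $V^0$ be the model for $\min\{\phi,T\}$, and put $p(x):=\min\{\phi([x]^+),T\}$.

If $w$ is active at $y\succeq0$ and $h(w)>0$, accuracy gives $h(p(y))\ge3\ell\eta$. In particular, $w^{(j)}=0$ when $y^{(j)}=0$. All slopes are non-negative, so it follows that $V^0(y)=V^0([y]^+)$ on $\mathbb R^m$, and that every piece active at $y$ is active at $[y]^+$.

Let $w$ be active at any point within distance $\phi^{-1}(\eta)$ of $x$. By (1), $p$ changes by at most $\eta$ over that distance. Hence

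$$
\|w-p(x)\|\le\gamma,\qquad h(p(x))\le\eta\ \Longrightarrow\ h(w)\le0. \tag{13}
$$

Convolve $V^0$ with a fixed smooth probability kernel rescaled to radius $\phi^{-1}(\eta)$, and subtract the value at zero to obtain $V$. Then $\nabla V(x)$ is an average of slopes satisfying (13), so it satisfies (13) as well. Differentiating the kernel gives the bound on second derivatives. Finally, (13) for the coordinate functions gives $\partial_jV(x)=0$ when $x^{(j)}\le0$. Thus $V(x)=V([x]^+)\ge0$. ■

### C. Proof of Theorem 1

Let $\mathcal H$ consist of the functions $w\mapsto L_i(z,w)-L_i(z',w)$, for all $i$ and all vertices $z,z'$ of $C_i$. Let $\mathcal H_0$ consist of their linear parts $h_0$. Let $\ell\ge1$ bound their Lipschitz constants and the values $|h(0)|$. The constants $K_1,\dots,K_5\ge1$ below are structural and do not depend on $\epsilon_0$.

**Step 1: a Lyapunov function.** Put $a:=1/(64m)$. Apply Lemma 2 to $\mathcal H_0$ with $T=1$ and $\gamma=a/4$, and write $\eta_0$ for the resulting $\eta$. For $R>0$, let $V_R$ be the potential of the weight function $\phi/\phi(R)$.

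Concavity gives $\phi(s)/\phi(R)\ge s/R$ on $[0,R]$. Integrating along a coordinate axis and using monotonicity, we obtain, for $x\succeq0$ and $u\in[0,1]$,

$$
V_R(x)\le m\|x\|,\qquad \|x\|\ge uR\ \Longrightarrow\ \frac{V_R(x)}R\ge\frac{u^2}2-\frac{au}4. \tag{14}
$$

Fix a smooth non-decreasing function $\chi$ that is zero below $a^2/8$, is constant above $1/16$, and has $\chi'=1$ on $[a^2/4,1/32]$. Put $N_R:=R\chi(V_R/R)$. By (14), for $x\succeq0$:

- $N_R(x)=0$ if $\|x\|\le a^2R/(8m)$;
- $N_R(x)=R\chi(1)$ if $\|x\|\ge R/2$;
- $\nabla N_R(x)=\nabla V_R(x)$ if $aR\le\|x\|\le2aR$.

For $R_0$ to be chosen, let $N$ be the sum of $N_R$ over $R\in\{R_0,2R_0,4R_0,\dots\}$. Then $N(x)=N([x]^+)$. Near any point, the number of non-constant terms is bounded in terms of $m$. Hence, for $x\succeq0$,

$$
N(x)\le K_1\|x\|,\qquad \|x\|\ge R_0\ \Longrightarrow\ N(x)\ge\|x\|/K_1. \tag{15}
$$

Put $r_0:=\phi^{-1}(\eta_0\phi(R_0))$. The smoothing radius $\phi^{-1}(\eta_0\phi(R))$ of each $V_R$ lies in $[r_0,R]$. We may therefore also assume that $N$ has first derivatives bounded by $K_1$ and second derivatives bounded by $K_1/r_0$. Taylor's theorem gives

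$$
\mathbb E[N(Q_{k+1})-N(Q_k)\mid\mathcal F_k]\le\nabla N(Q_k)^Tg(z_k)+K_2/r_0. \tag{16}
$$

Neither $K_1$ nor $K_2$ depends on $R_0$. Now set

$$
K_3:=\frac{\max\{2\ell,\,4K_2/a\}}{\eta_0},\qquad R_0:=\phi^{-1}\big(K_3\max\{1,\phi(1/\upsilon)\}\big).
$$

Then $R_0\ge1/\upsilon$, and (1) gives $K_2/r_0\le a\upsilon/4$.

**Step 2: drift.** Require $\epsilon_0\le\eta_0/(2\ell)$. Consider a term with $\nabla N_R(Q_k)\ne0$. Then $\|Q_k\|\le R$. Put $w:=\nabla V_R(Q_k)$. If $h\in\mathcal H$ and $h(\mu_k^{[i]})\le0$, then (3) gives

$$
h_0(\lambda_k)\le\ell+\ell\epsilon_0\phi(R)\le\eta_0\phi(R),
$$

and so $h_0(w)\le0$ by Lemma 2.

Thus every vertex that minimises $L_i(\cdot,\mu_k^{[i]})$ also minimises $w^TA_iz$ over $C_i$. The decision $z_k^{[i]}$ is a convex combination of such vertices, so

$$
w^Tg(z_k)\le w^Tg(\bar z)\le-\upsilon\|w\|.
$$

Every term therefore contributes a non-positive amount to $\nabla N(Q_k)^Tg(z_k)$. If $\|Q_k\|\ge R_0$, some term has $aR\le\|Q_k\|\le2aR$, and for it $\|w\|\ge a-\gamma\ge a/2$. In that case the drift (16) is at most $-a\upsilon/4$.

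**Step 3: backlog.** Put $Y_k:=\cosh(\theta[N(Q_k)-K_1R_0]^+)$ with $\theta:=\upsilon/K_4$. The increments of $N(Q_k)$ are structurally bounded. For large $K_4$, the second-order Taylor term of $Y_{k+1}$ is therefore at most $(a\upsilon\theta/8)Y_k$.

By (15), the first-order term vanishes unless $\|Q_k\|>R_0$. Using Step 2 and $\sinh\ge\cosh-1$ on $\mathbb R_+$, we get

$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-\frac{a\upsilon\theta}8(Y_k-2).
$$

Since $Y_1=1$, we have $\mathbb EY_k\le2$ for all $k$. Markov's inequality and (15) yield

$$
\mathbb P\big(\|Q_k\|\ge K_5(R_0+y)\big)\le4e^{-\upsilon y},\qquad y\ge0. \tag{17}
$$

Hence $\mathbb E\|Q_k\|\le5K_5R_0$. By (1), this is at most $\bar Q$ when $K\ge5K_5K_3$.

**Step 4: feasibility and lower bound.** Summing $Q_{l+1}\succeq Q_l+g(z_l)+\xi_l$ gives $\mathbb E\,g(z_k^\diamond)\preceq(\bar Q/k)\mathbf 1$.

The function $q$ is affine on each cell into which the hyperplanes $h=0$, $h\in\mathcal H$, divide $\mathbb R^m_+$. Some maximiser $\lambda^\star$ is therefore a vertex of a cell. These finitely many vertices do not depend on $b$, so $\lambda^\star$ is structurally bounded. The lower bound follows from $f(z_k^\diamond)\ge f^\star-(\lambda^\star)^Tg(z_k^\diamond)$.

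**Step 5: upper bound.** If $\phi(1/\upsilon)>1$, then $\upsilon r<1$, and the bound is trivial for large $K$ because $f$ is bounded on $C$.

Otherwise $\phi(R_0)=K_3$, and so $R_0\ge r$. Put $T:=2K_5K_3$. By (1) and (17),

$$
\mathbb P(\|\lambda_k\|>T)\le4e^{-\upsilon r}.
$$

Apply Lemma 2 to $\mathcal H$, $T$ and $\gamma=1$, obtaining a structural $\eta_1$ and a potential $V$ for $\phi$. Require also that $\epsilon_0\le\eta_1/(\ell T)$, and put $w_k:=\nabla V(Q_k)$.

When $\|\lambda_k\|\le T$, the inequality $h(\mu_k^{[i]})\le0$ implies $h(\lambda_k)\le\eta_1$, and hence $h(w_k)\le0$. So $z_k$ minimises $L(\cdot,w_k)$ exactly, and $L(z_k,w_k)=q(w_k)\le f^\star$. When $\|\lambda_k\|>T$, the difference $L(z_k,w_k)-f^\star$ is still structurally bounded. For a large enough $K\ge1/\eta_1$, Taylor's theorem now gives

$$
\mathbb E\big[f(z_k)+V(Q_{k+1})-V(Q_k)\big]\le f^\star+K/r+Ke^{-\upsilon r}.
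$$

Sum over time, and use $V\ge0=V(Q_1)$. ■

### D. Proof of Theorem 3

Constants in this proof may depend on everything except $\delta$, $\sigma$ and $k$. Write $Q_{k+1}=Q_k+b-z_k+\xi_k+e_k$. Here $e_k\succeq0$ is bounded, and $e_k^{(j)}=0$ unless $Q_k^{(j)}\le2\bar g$.

**Step 1: a homogeneous potential.** Let $V^0$ be the unsmoothed model behind $V_R$ in Appendix C for $R=1$. Its weight function is $x^\beta$. Normalise it so that $V^0(0)=0$. It then satisfies (14), and its pieces have the form $w^Tx-t_w$ with $t_w\ge0$.

Let $\mathcal U$ be the set of vectors $w/(t_w+1/16)$, and put $S(x):=\max_{u\in\mathcal U}u^Tx$. The set $\Sigma:=\{y\succeq0:S(y)=1\}$ is the level set $\{y\succeq0:V^0(y)=1/16\}$. It is a compact subset of $[0,\frac12]^m$, and on it $S$ and $V^0$ have the same active pieces.

By compactness there is $\tau\in(0,1)$ such that, if $y\in\Sigma$ and $u^Ty\ge1-\tau$, then $u$ is active at a point of $\Sigma$ within distance $\eta_0^{1/\beta}$ of $y$. Call $u$ *relevant* at time $k$ if $u^TQ_k\ge(1-\tau)S(Q_k)$.

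Suppose $S(Q_k)\ge S_0$, a large constant, and put $y:=Q_k/S(Q_k)$. The vector $y^\beta$ is proportional to $\lambda_k$. By (3), $h(\mu_k)\le0$ implies $h(y^\beta)\le\ell\epsilon_0\le\eta_0$. Also, $Q_k^{(j)}\le2\bar g$ implies $(y^{(j)})^\beta\le\eta_0$. Hence (13) shows that every relevant $u$ satisfies

$$
u^Tz_k=\max_{z\in C}u^Tz,\qquad u^Te_k=0. \tag{18}
$$

**Step 2: exponential moments.** Take $y\in\Sigma$ with $y^\beta$ proportional to $\nu$. By (13), a vector $u$ active at $y$ is maximised on the whole facet, so it is a positive multiple of $\nu$. Let $u_0=s\nu$ be the largest multiple of $\nu$ in $\mathcal U$, and delete the other multiples. This does not change $S$ on $\mathbb R^m_+$.

The normal cone of $C$ at $b^\star$ is the ray through $\nu$. Hence there is $c>0$ with $u^Tb\le u^Tb^\star\le\max_Cu^Tz-2c$ for all $u\ne u_0$. By (18), when $S(Q_k)\ge S_0$ and $u\ne u_0$ is relevant, the drift of $(u-u_0)^TQ_k$ is at most $-2c+s\delta$. This is at most $-c$ for small $\delta$.

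For a small fixed $\theta>0$, put

$$
G_k:=\sum_{u\in\mathcal U}\exp\big(\theta(u-u_0)^TQ_k\big).
$$

Suppose $S(Q_k)\ge S_0$. Each relevant term with $u\ne u_0$ contracts in conditional expectation by a factor $1-c\theta/2$. Each irrelevant term is at most $e^{-\theta\tau S(Q_k)}G_k$ and grows by a bounded factor. The term for $u_0$ equals one. If instead $S(Q_k)<S_0$, then $G_{k+1}$ is bounded. Taking $S_0$ large gives

$$
\mathbb EG_{k+1}\le(1-c\theta/4)\,\mathbb EG_k+O(1),
$$

and so $\sup_k\mathbb EG_k=O(1)$.

**Step 3: workload.** Let $X_k:=\nu^TQ_k$, and let $I_k:=1-\nu^Tz_k+\nu^Te_k\ge0$ be the wasted capacity. Then

$$
X_{k+1}=X_k-\delta+\nu^T\xi_k+I_k. \tag{19}
$$

If $I_k>0$ and $S(Q_k)\ge S_0$, then $u_0$ is irrelevant by (18), so $G_k\ge e^{\theta\tau S(Q_k)}$. Since $S(Q_k)\ge sX_k$, we have $\mathbb E[I_ke^{c'X_k}]=O(1)$ with $c':=\theta\tau s$.

Let a bar denote the expected average over the first $k$ slots. For fixed $\delta$, (17) bounds $\mathbb EX_k^2$ uniformly in $k$. Summing (19) and its square gives, as $k\to\infty$,

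$$
\overline I=\delta+o(1),\qquad 2\delta\overline X=\sigma^2+2\,\overline{XI}+O(\delta)+o(1). \tag{20}
$$

Put $H:=(2/c')\log(1/\delta)$. Splitting according to whether $X_k\le H$ gives $X_kI_k\le HI_k+O(\delta)I_ke^{c'X_k}$. Hence $\limsup\overline{XI}=O(\delta\log(1/\delta))$, and (20) gives the upper bound.

Under any rule, $X_k$ dominates the single queue $\tilde X_{k+1}=[\tilde X_k-\delta+\nu^T\xi_k]^+$ with $\tilde X_1=0$. That queue has bounded second moments, by the argument of Appendix C, Step 3. It therefore satisfies (20) with its own non-negative waste term, which gives the lower bound. ■

### E. Proof of Theorem 4

We may assume that $B^*<\infty$. Let $v$ be a point of the unit circle with both coordinates at least $\frac12$, and suppose $v\in C$. Take $\upsilon\le\frac14$, $b=v-\upsilon\mathbf 1$, and $\xi_k$ i.i.d. uniform on $\{\pm\frac14\}^2$. Let $\pi(\hat Q)\in C$ be the mean action of the rule.

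Fix $k\ge3B^*/\upsilon$. Probabilities and expectations below include a slot $l$ chosen uniformly from $\{1,\dots,k\}$. Summing $v^TQ_{l+1}\ge v^T(Q_l+b+\xi_l-z_l)$ gives

$$
\mathbb E[1-v^T\pi(\hat Q_l)]=\mathbb E[1-v^Tz_l]\le\sqrt2\,(\upsilon+B^*/k)\le2\upsilon. \tag{21}
$$

In both parts $C$ lies in the unit disc, so these random variables are non-negative. By Markov's inequality, with probability at least $\frac12$,

$$
\|Q_l\|\le4B^*\quad\text{and}\quad1-v^T\pi(\hat Q_l)\le8\upsilon. \tag{22}
$$

**Part 2.** On the disc, $\|z-v\|_2^2\le2(1-v^Tz)$. By (22), every $v$ on the arc is within $4\sqrt\upsilon$ of a mean action used on $[0,4B^*]^2$. Covering the arc in this way takes at least a constant multiple of $\upsilon^{-1/2}$ actions. The square produces at most $(2+\log_\kappa\max\{4B^*,1\})^2$ distinct estimates. Comparing the two counts proves the claim.

**Part 1.** Choose $p\ge(M'+2)^2$ distinct points $v$ on the arc. Let $C$ be their convex hull together with $(0,0)$, $(1,0)$ and $(0,1)$. Each $v$ is the unique maximiser of $v^Tz$ on this polygon. Hence there is $\Gamma$ with $\|z-v\|\le\Gamma(1-v^Tz)$ for all $z\in C$ and all chosen $v$.

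Fix $v$ and $j$, and write $Q_{l+1}^{(j)}=Q_l^{(j)}+\xi_l^{(j)}+\Delta_l$. Here $\Delta_l$ is $b^{(j)}-z_l^{(j)}$ plus the non-negative unused service. By (21), $\mathbb E|b^{(j)}-z_l^{(j)}|\le(2\Gamma+1)\upsilon$. Summing the recursion bounds the mean unused service by this quantity plus $B^*/k$. Thus $\mathbb E|\Delta_l|\le(4\Gamma+3)\upsilon$.

For $R\ge1$, consider the convex function $F(x):=([2R-x]^+)^2$. Adding $\xi_l^{(j)}$ to $x\ge0$ never decreases the expectation of $F$, and increases it by $\frac1{16}$ when $x\le R$. Adding $\Delta_l$ then decreases $F$ by at most $5R|\Delta_l|$. Since $F(Q_{k+1}^{(j)})\le F(0)$, summing over the slots gives

$$
\mathbb P(Q_l^{(j)}\le R)\le80R(4\Gamma+3)\upsilon.
$$

Choose $R:=1/(640(4\Gamma+3)\upsilon)$, which is at least one for small $\upsilon$. This probability is then at most $\frac18$ for each $j$.

Together with (22), this shows that each $v$ is within $8\Gamma\upsilon$ of a mean action used on $[R,4B^*]^2$. For small $\upsilon$ these $p$ actions are distinct. The square produces at most $(2+\log_\kappa(4B^*/R))^2$ distinct estimates, so $B^*\ge R\kappa^{M'}/4$. ■
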